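# Solving the Balanced Vertex k-Separator Problem Faster than 2ⁿ, for Every k

Claude

*Autonomous unpublished manuscript*

***Abstract*—Given a graph on $n$ vertices, the Balanced Vertex $k$-Separator Problem asks for a smallest vertex set whose removal leaves $k$ mutually non-adjacent sets with sizes differing by at most $q$. We solve it deterministically in $O(1.758^n)$ time and space, for all $k$ and $q$. More generally, within the same bound we count the induced subgraphs with each possible list of component sizes and find a heaviest one for each list. This also solves the vertex $k$-cut, vertex integrity, toughness and critical node problems. The algorithm comes from a flow formulation of size $O(1.758^n)$ whose linear relaxation is exact. When $n/k+q=o(n)$, the running time drops to $\varphi^{\,n+o(n)}$, where $\varphi<1.619$ is the golden ratio. With unit costs, polynomial space suffices for time $O((2-\varepsilon)^n)$, where $\varepsilon>0$ is a very small absolute constant.**

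## I. Introduction

Many graph decomposition problems ask for a few vertices whose deletion breaks a graph into pieces of prescribed number or size. They arise when a sparse system of equations is split among processors, and when the vulnerability of a network is assessed. All of them can be solved by inspecting the $2^n$ vertex subsets. The question studied here is whether an exact method can do exponentially better when the number of pieces is unrestricted.

Let $G=(V,E)$ be a simple graph, and let $k\ge2$ and $q\ge0$ be integers. A *balanced vertex $k$-separator* is a set $V_0\subseteq V$ such that $V\setminus V_0$ splits into *shores* $V_1,\dots,V_k$, with no edge between two shores and with $\big||V_i|-|V_j|\big|\le q$ for all $i,j\ge1$. The *Balanced Vertex $k$-Separator Problem* (BVKSP) asks for such a set of minimum size, or of minimum cost when the vertices have costs. One may or may not require nonempty shores. Our results hold under both conventions.

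Cornaz et al. [1] studied the BVKSP as a model for the parallel simulation of physical systems, noting that most exact partitioning methods handle only two parts. They gave a compact model, whose convex hull is denoted by $P(G,k,q)$, and a model with $k2^n$ columns. Neither has an exact linear relaxation. In their experiments the compact model slows down sharply as $k$ grows, while the exponential one is much less sensitive to $k$. Integer programming methods have also been developed for two shores [2] and for the *vertex $k$-cut problem*, which requires $k$ nonempty shores but no balance [3], [4], [5].

Worst-case bounds below $2^n$ are known when a parameter is fixed.

- For $k=2$ and unit costs, the BVKSP is a biclique problem in the complement of $G$. It can be solved in time $O(1.6914^n)$ [6], later improved to $O(1.6107^n)$ [7]; see also [8].
- For the vertex $k$-cut problem, one can guess a vertex of each shore and run the multiway cut algorithm of [9]. The guess costs a factor of up to $n^k$.
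- Deleting the fewest vertices so that all components have at most $\ell$ vertices takes time $(2-\frac1{\ell+1})^{n+o(n)}$ for fixed $\ell$ [10]. This base tends to 2.

We do not claim to improve the best bounds for small fixed $k$ or $\ell$. For unrestricted $k$, we know of no earlier algorithm for the BVKSP with running time $O(c^n)$ and $c<2$. The same holds for vertex integrity [11], toughness [12] and the critical node problem [13].

We obtain such algorithms for all these problems together. Section II gives a flow formulation of size $O(1.758^n)$ with an exact relaxation. Section III derives an $O(1.758^n)$ algorithm for every problem in which feasibility depends only on the sizes of the remaining components and the objective is a function of these sizes or a sum of vertex costs. It then lowers the base to the golden ratio when all components have size $o(n)$. Section IV shows that the $2^n$ bound can also be beaten in polynomial space, for unit costs.

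The main device is to explore the retained vertices one component at a time and to count the states of this search in two ways: by the decisions already made, and by the part of the graph not yet reached. Trading branching against a table of small subproblems goes back to Robson [14], and was used for a tree-growing search by Binkele-Raible and Fernau [15]. The encoding of connected sets by binary words, and the two-sided count that produces the golden ratio, were used by Fomin and Villanger [16] for minimal separators. Turning a dynamic program into a linear formulation is standard [17]. Our contribution is a search for which these counts apply with arbitrarily many components of arbitrary sizes, together with the polynomial-space algorithm.

We end this section with notation. For $W\subseteq V$, let $N(W)$ be the set of vertices outside $W$ with a neighbor in $W$, and let $N[W]=W\cup N(W)$. We fix a linear order on $V$; the word "first" refers to this order.

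The *type* $\lambda(S)$ of a set $S\subseteq V$ is the multiset of the sizes of the components of $G[S]$. It is an integer partition of $|S|$. We write $|\lambda|$ for the sum of the parts of $\lambda$, and $y^\lambda$ for the product of the variables $y_i$ over its parts $i$. Let $\Lambda_n$ be the set of partitions with $|\lambda|\le n$. The classical estimate of the partition function gives $|\Lambda_n|=2^{O(\sqrt n)}$. Let $A_G(\lambda)$ be the number of subsets of $V$ of type $\lambda$.

When weights are present, time and space bounds omit a factor polynomial in their encoding length. We repeatedly use the following consequence of the binomial theorem:

$$\binom{i+j}{i}\le p^{-i}(1-p)^{-j}\qquad (0<p<1). \tag{1}$$

## II. An exact flow formulation

### A. The search network

We decide the vertices one at a time, either *keeping* or *deleting* each. A *position* is a pair $(R,F)$ of disjoint vertex sets whose union is the set of undecided vertices. The set $F$, the *frontier*, will consist of the undecided vertices that have a kept neighbor. The search starts at $(V,\emptyset)$ and ends at $(\emptyset,\emptyset)$.

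A position is *reduced* if every vertex of $F$ has a neighbor in $R$. Every position other than $(\emptyset,\emptyset)$ has a *pivot* $v$, chosen as follows.

- If the position is not reduced, $v$ is the first vertex of $F$ with no neighbor in $R$.
- If it is reduced and $F\neq\emptyset$, then $v$ is the first vertex of $F$.
- If $F=\emptyset$, then $v$ is the first vertex of $R$.

Two arcs leave the position:

$$\text{delete } v:\quad (R,F)\to\big(R\setminus\{v\},\ F\setminus\{v\}\big), \tag{2}$$

$$\text{keep } v:\quad (R,F)\to\big(R\setminus N[v],\ (F\setminus\{v\})\cup(N(v)\cap R)\big). \tag{3}$$

At a position that is not reduced, both arcs lead to $(R,F\setminus\{v\})$. We call such a step *idle*. Let $\mathcal D$ be the network formed by the positions reachable from $(V,\emptyset)$.

*Proposition 1:* The paths of $\mathcal D$ from $(V,\emptyset)$ to $(\emptyset,\emptyset)$ correspond bijectively to the sets $S\subseteq V$ of kept vertices. Along the path of $S$, the following hold.

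(a) At each position $(R,F)$, an undecided vertex lies in $F$ if and only if it has a neighbor that has already been kept.

(b) Between two consecutive positions with empty frontier, either no vertex is kept, or the kept vertices form one component of $G[S]$.

*Proof:* Each arc removes exactly its pivot from $R\cup F$. Hence the network is acyclic, each complete path decides every vertex once, and $S$ determines the path. Statement (a) follows by induction from (2) and (3).

For (b), start at a position with $F=\emptyset$. By (a), no vertex kept so far has an undecided neighbor. If the pivot is deleted, the frontier stays empty. Otherwise, until the frontier is empty again, every further pivot lies in the frontier and is therefore adjacent to a vertex kept during this stretch. The vertices kept during the stretch thus form a connected set. This set has no neighbor among the vertices kept earlier and, at the end of the stretch, no undecided neighbor. It is a component of $G[S]$. ∎

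### B. Size of the network

Set $\gamma=9.54^{1/4}$, so that $\gamma<1.7575$.

*Proposition 2:* The network $\mathcal D$ has at most $(2n+1)(n+1)^4\gamma^n$ positions.

*Proof:* The initial position is reduced. Every other position is reached from a reduced one by one of two arcs, followed by fewer than $n$ idle steps, and the positions visited by these steps are forced. It therefore suffices to show that there are at most $(n+1)^4\gamma^n$ reduced positions.

For each reduced position $(R,F)$, fix a path leading to it. Among the steps of this path that are not idle, let $a$ keep their pivot and let $b$ delete it. Put $f=|F|$ and $r=|R|$. Then

$$a+b+f+r\le n. \tag{4}$$

Fix $(a,b,f,r)$, and let $M$ be the number of reduced positions with these values. We bound $M$ in two ways.

First, the decisions at idle steps do not affect the positions visited. The position is thus determined by a word with $a$ letters "keep" and $b$ letters "delete". By (1),

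$$M\le\binom{a+b}{a}\le 0.49^{-a}\,0.51^{-b}. \tag{5}$$

Second, consider $N(R)$. It contains $F$, because the position is reduced. It contains no kept vertex, by Proposition 1(a). It contains no pivot of an idle step either: such a pivot had no neighbor in the set $R$ of its time, and $R$ only shrinks along a path. Hence $F\subseteq N(R)$ and $|N(R)|\le f+b$. Choosing $R$ and then $F$ gives

$$M\le\binom nr\binom{f+b}{f}.$$

Let $x=9.54$. Apply (1) to the first factor with $p=1/x$, and to the second with $p=1/(x-1)$. Together with (4), this yields

$$M\le \frac{x^n}{(x-1)^{n-r}}\cdot\frac{(x-1)^{f+b}}{(x-2)^b}\le x^n\,(x-1)^{-a}\,(x-2)^{-b}. \tag{6}$$

Multiplying the cube of (5) by (6), we get

$$M^4\le x^n\,\big(0.49^3\cdot 8.54\big)^{-a}\,\big(0.51^3\cdot 7.54\big)^{-b}\le x^n,$$

since $0.49^3\cdot8.54>1.004$ and $0.51^3\cdot7.54>1.0001$. So $M\le\gamma^n$. There are at most $(n+1)^4$ choices of $(a,b,f,r)$. ∎

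### C. The formulation

We now record the component sizes. The network $\mathcal D^*$ has nodes $(R,F,c,\lambda)$, where $c$ is the number of vertices kept since the frontier was last empty and $\lambda$ is the type of the completed components. Its source is $(V,\emptyset,0,\emptyset)$.

The arcs are those of (2) and (3), with the following updates. Keeping a vertex increases $c$ by one. If the new frontier is empty, then $c$ is added to $\lambda$ as a part, provided it is positive, and is reset to 0. We retain only the nodes reachable from the source.

By Proposition 1, the paths from the source to the end node $(\emptyset,\emptyset,0,\lambda)$ correspond bijectively to the sets of type $\lambda$. By Proposition 2, the number of nodes and arcs of $\mathcal D^*$ is

$$\gamma^n\,2^{O(\sqrt n)}. \tag{7}$$

This is $O(1.758^n)$, and it remains so after multiplication by any polynomial in $n$.

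Let $L\subseteq\Lambda_n$ be any family of types. Add a sink $t$ and an arc to $t$ from each end node with $\lambda\in L$. Associate a variable $g_\alpha$ with each arc $\alpha$, and let $\mathrm{keep}(v)$ be the set of arcs that keep $v$. Writing $s$ for the source, consider the system

$$g(\delta^+(s))=1, \tag{8}$$

$$g(\delta^+(u))-g(\delta^-(u))=0\qquad \forall\,u\notin\{s,t\}, \tag{9}$$

$$x_v=\sum_{\alpha\in\mathrm{keep}(v)}g_\alpha\qquad\forall\,v\in V, \tag{10}$$

$$g\ge0. \tag{11}$$

Call a type *$(k,q)$-balanced* if its parts can be distributed into $k$ groups whose sums differ by at most $q$. The groups must be nonempty if the shores must be. Since shores are unions of components, $V_0$ is a balanced vertex $k$-separator exactly when $\lambda(V\setminus V_0)$ is $(k,q)$-balanced.

Recall that $P(G,k,q)$ is the convex hull of the $0/1$ vectors $(x_v^i)$ of feasible solutions, where $x_v^i=1$ means $v\in V_i$.

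*Theorem 1:* (i) For every $L\subseteq\Lambda_n$, system (8)–(11) has $O(1.758^n)$ variables and constraints. Its projection on $x$ is the convex hull of the incidence vectors of the sets with type in $L$. In particular, for all $k$ and $q$, it gives an exact linear formulation of the BVKSP with arbitrary vertex costs.

(ii) For $k\le n$, the polytope $P(G,k,q)$ itself is a projection of a flow polytope of size $n^{O(1)}\binom{n+k}{k}\gamma^n$. This is $O(1.758^n)$ when $k=o(n)$.

*Proof:* (i) In an acyclic network, the unit flows from $s$ to $t$ are the convex combinations of the $s$–$t$ paths. Equation (10) maps each path to the incidence vector of its kept set. The size bound is (7). For the BVKSP, let $L$ be the family of $(k,q)$-balanced types.

(ii) Instead of $(c,\lambda)$, record the shore of the current component and the vector of current shore sizes. There are at most $\binom{n+k}{k}$ such vectors. At a position with empty frontier, make $k$ copies of the keeping arc, one for each shore. At other positions, a kept vertex joins the current shore. Join to $t$ the end nodes whose size vectors are feasible.

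An assignment of vertices to shores has no edge between two shores exactly when it is constant on each component of the kept set. By Proposition 1, the $s$–$t$ paths therefore correspond to the feasible solutions. Define $x_v^i$ as the flow on the arcs that put $v$ in shore $i$, and conclude as in (i). ∎

## III. Exact algorithms

### A. Components of arbitrary size

*Theorem 2:* Given a graph with rational vertex weights, a deterministic algorithm computes, in $O(1.758^n)$ time and space and for all $\lambda\in\Lambda_n$ simultaneously, the number $A_G(\lambda)$ and a set of type $\lambda$ of maximum weight, if one exists.

*Proof:* Generate $\mathcal D^*$ level by level, the level of a node being its number of decided vertices. Duplicate nodes are merged by sorting. Give each arc that keeps $v$ the weight of $v$, and give deleting arcs weight 0. One pass through the network computes, for every node, the number of paths from the source and a heaviest such path. The values at the end nodes are the required ones. The work per arc is polynomial, so (7) gives the bound. ∎

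*Corollary 1:* The following can be solved or computed in $O(1.758^n)$ time and space:

1. the BVKSP, for all $k$ and $q$ and with arbitrary vertex costs;
2. the vertex $k$-cut problem, and the problem of deleting vertices so that all components have at most $\ell$ vertices, for all $k$ and $\ell$ and with arbitrary vertex costs;
3. the vertex integrity and the toughness of $G$, and the critical node problem with unit costs;
4. the number of connected induced subgraphs of each size, and the distribution of the component sizes when each vertex is retained independently with a given rational probability $p$.

*Proof:* For item 1 we must recognize the balanced types. We may assume $k\le n+1$, since further shores would be empty. For $0\le h\le n$, put

$$B_h=\sum_{\mu\in\Lambda_n:\ h\le|\mu|\le h+q}y^\mu. \tag{12}$$

A type $\lambda$ is $(k,q)$-balanced if and only if $y^\lambda$ occurs in $B_h^{\,k}$ for some $h$, where $h\ge1$ if the shores must be nonempty. We compute these powers while discarding all monomials $y^\mu$ with $|\mu|>n$. This takes time $2^{O(\sqrt n)}$, and backtracking gives a distribution of the parts into shores. We then take the heaviest set of balanced type, using the costs as weights.

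For item 2, use the types with at least $k$ parts, or with no part larger than $\ell$.

For item 3, consider the types with $A_G(\lambda)>0$. The vertex integrity is the minimum of $n-|\lambda|$ plus the largest part of $\lambda$. The toughness is the minimum of $n-|\lambda|$ divided by the number of parts, over types with at least two parts. The critical node problem minimizes $\sum_{i\in\lambda}\binom i2$ subject to an upper bound on $n-|\lambda|$.

For item 4, the connected sets are those whose type has one part, and type $\lambda$ has probability $A_G(\lambda)p^{|\lambda|}(1-p)^{n-|\lambda|}$. ∎

The numbers $A_G(\lambda)$ also determine the subgraph component polynomial of [18].

### B. Small components

When the components are small, we can add a whole component in one step and avoid storing a frontier. We also split the remaining graph into its own components. Let $\varphi=(1+\sqrt5)/2$.

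We use the encoding of [16]. Let $C$ be a connected set of a graph $H$, and let $w\in C$. Write 1 for $w$. Then repeatedly take the first unexamined vertex that is adjacent to a vertex marked 1, and write 1 if it lies in $C$ and 0 otherwise. Stop when there is no such vertex. The resulting word has $|C|$ ones and $|N_H(C)|$ zeros. Given $H$ and $w$, a reader can recover $C$ from the word and can tell where the word ends. In particular, at most $\binom{i+j}{i}$ connected sets of size $i$ contain $w$ and have $j$ neighbors.

Fix $\ell$. Suppose that each connected set $C$ with $|C|\le\ell$ has a value $\omega(C)$ in a commutative semiring. For $R\subseteq V$, define

$$Z(R)=\sum_S\ \prod_{C\text{ component of }G[S]}\omega(C),$$

where $S$ ranges over the subsets of $R$ whose components all have at most $\ell$ vertices.

*Theorem 3:* The value $Z(V)$ can be computed with

$$n^{O(1)}\,\varphi^n\sum_{j\le\ell}\binom nj$$

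elementary steps, semiring operations and evaluations of $\omega$.

*Proof:* We have $Z(\emptyset)=1$, and $Z(R)$ is the product of its values on the components of $G[R]$. If $R$ is connected and $v$ is its first vertex, distinguishing the component of $v$ in $G[S]$ gives

$$Z(R)=Z(R\setminus\{v\})+\sum_C\omega(C)\,Z(R\setminus N[C]). \tag{13}$$

Here $C$ ranges over the connected subsets of $R$ that contain $v$ and have at most $\ell$ vertices. We apply these rules recursively, storing the value of each connected set encountered. It suffices to show that only $n^{O(1)}\varphi^n$ connected sets are encountered.

For each such set $R$, fix a chain $R_0\supset R_1\supset\dots\supset R_m=R$ through which the recursion reaches it. The set $R_0$ is a component of $G$. If $v_i$ is the first vertex of $R_i$, then $R_{i+1}$ is a component either of $G[R_i\setminus\{v_i\}]$ or of $G[R_i\setminus N[C_i]]$, for some $C_i$ as in (13). In the first case write the letter 0 for $v_i$. In the second, write the word of $C_i$ in $G[R_i]$, starting from $v_i$.

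Concatenate these words. Let the result have $a$ ones and $b$ zeros, and put $r=|R|$. The letters refer to distinct vertices outside $R$, so $a+b+r\le n$. Fix $(a,b,r)$. We again count in two ways.

The word and any one vertex $w\in R$ determine the chain, because $w$ identifies the component chosen at each step. This leaves at most $n\binom{a+b}{a}$ possibilities for $R$.

Next, a neighbor of $R_{i+1}$ in $R_i\setminus R_{i+1}$ is $v_i$ in the first case. In the second case it lies in $N(C_i)$, since $R_{i+1}$ has no neighbor in $C_i$. Either way it received the letter 0. As $N(R_0)=\emptyset$, it follows that $|N(R)|\le b$. Since $R$ is connected, there are at most $n(n+1)\binom{r+b}{r}$ possibilities for $R$.

Let $u=\min\{a,r\}$, so that $2u+b\le n$. Because $\varphi^{-2}+\varphi^{-1}=1$, inequality (1) gives

$$\min\left\{\binom{a+b}{a},\binom{r+b}{r}\right\}=\binom{u+b}{u}\le\varphi^{2u+b}\le\varphi^n.$$

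Summing over $(a,b,r)$ completes the proof. ∎

*Corollary 2:* If $\ell=o(n)$, the output of Theorem 2 for the types with no part larger than $\ell$ can be computed in time and space $\varphi^{\,n+o(n)}$. The same bound holds for the BVKSP with vertex costs whenever $n/k+q=o(n)$.

*Proof:* For counting, take $\omega(C)=y_{|C|}$. For optimization, use polynomials with coefficients in the $(\max,+)$ semiring, give $y_{|C|}$ the weight of $C$ as its coefficient, and store an optimal set with each coefficient. Every polynomial has at most $|\Lambda_n|$ terms, so each operation takes time $2^{O(\sqrt n)}$. Moreover $\sum_{j\le\ell}\binom nj=2^{o(n)}$.

In the BVKSP, the smallest shore has at most $n/k$ vertices. Every component therefore has at most $n/k+q$ vertices, and we proceed as in Corollary 1. ∎

## IV. Polynomial space

The preceding algorithms save time by merging states, which takes exponential memory. We now obtain a saving from the branching itself. Let

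$$\Phi_G(y)=\sum_{S\subseteq V}y^{\lambda(S)}=\sum_{\lambda\in\Lambda_n}A_G(\lambda)\,y^\lambda .$$

*Proposition 3:* There is an absolute constant $\eta>0$ such that $\Phi_G$ can be evaluated at any integer point of polynomial encoding length in time $n^{O(1)}2^{(1-\eta)n}$ and polynomial space.

*Proof:* A node of the branching tree has a set $T$ of kept vertices and a set $U$ of undecided vertices. Its value is the sum of $y^{\lambda(S)}$ over all $S$ with $T\subseteq S\subseteq T\cup U$. *Branching* on a vertex of $U$ writes this value as the sum of two values, one for keeping the vertex and one for deleting it. Let $R$ be the set of vertices of $U$ with no neighbor in $T$. We traverse the tree depth first, starting from $T=\emptyset$ and $U=V$.

*First phase.* While some vertex of $U$ has at least 100 neighbors in $R$, branch on the first such vertex. Keeping it removes at least 100 vertices from $R$, and $R$ never grows. Hence $|T|\le n/100$ at each leaf of this phase. A leaf is determined by its set $T$, so the number of leaves is at most

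$$\sum_{j\le n/100}\binom nj\le2^{0.081n}. \tag{14}$$

Each branching replaces $2^{|U|}$ by two halves, so we also have

$$\sum_{\text{leaves}}2^{|U|}=2^n. \tag{15}$$

We continue from each leaf in one of two ways.

*Case 1: $|R|\le n/100$.* Branch on all the vertices of this set $R$. Afterwards, every undecided vertex has a kept neighbor, and $G[T]$ has at most $n/50$ components. Call these components *blocks*. Keeping further vertices cannot increase their number. Apply the first of the following rules that is applicable.

1. If an undecided vertex is adjacent to two blocks, branch on it. Keeping it reduces the number of blocks.
2. If two adjacent undecided vertices $u,v$ are attached to different blocks, branch three ways: delete $u$; keep $u$ and delete $v$; or keep both. The last choice reduces the number of blocks.

Suppose neither rule applies. Then each undecided vertex is adjacent to exactly one block, and vertices attached to different blocks are non-adjacent. If $m_B$ undecided vertices are attached to block $B$, the value of the node is

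$$\prod_B\ \sum_{j=0}^{m_B}\binom{m_B}{j}\,y_{|B|+j},$$

which takes polynomial time to compute.

With $m$ undecided vertices and $\beta$ blocks, the two rules produce at most $(7/4)^m4^\beta$ leaves. This follows by induction from

$$\tfrac47\left(1+\tfrac14\right)\le1,\qquad \tfrac47+\tfrac{16}{49}\left(1+\tfrac14\right)\le1.$$

By (14), Case 1 contributes in total at most

$$2^{0.081n}\cdot2^{n/100}\cdot4^{n/50}\cdot(7/4)^n\le2^{0.94n}$$

leaves.

*Case 2: $|R|>n/100$.* Every vertex of $U$ has fewer than 100 neighbors in $R$. The degrees in $G[U]$ of the vertices of $R$ therefore sum to less than $100n$. Put $\Delta=20000$. More than $n/200$ vertices of $R$ have degree at most $\Delta$ in $G[U]$.

For $v\in R$, write $N_U[v]=N[v]\cap U$. Each vertex of $U$ lies in at most 100 of these sets. Among the vertices of degree at most $\Delta$, we can thus greedily choose a set $I\subseteq R$ with pairwise disjoint sets $N_U[v]$ and

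$$|I|\ge\theta n,\qquad \theta=\frac1{200\cdot100\,(\Delta+1)}.$$

Branch on all vertices of $U\setminus I$, and then on those vertices of $I$ that have a kept neighbor. Each remaining vertex of $I$ has only deleted neighbors. It contributes the factor $1+y_1$ and needs no branching.

Recall that $v\in I$ had no kept neighbor at the start of this case. The set $N_U[v]$ therefore gives $2^{|N_U[v]|}-1$ outcomes. As these sets are disjoint, the number of leaves is at most

$$2^{|U|}\big(1-2^{-\Delta-1}\big)^{\theta n}.$$

By (15), Case 2 contributes in total at most $2^n(1-2^{-\Delta-1})^{\theta n}$ leaves.

The tree has depth at most $n$, and each node needs polynomial time and space. The proposition follows. ∎

*Theorem 4:* There is an absolute constant $\varepsilon>0$ such that all the numbers $A_G(\lambda)$ can be listed deterministically in time $O((2-\varepsilon)^n)$ and polynomial space. The same bounds hold for all problems of Corollary 1 with unit costs, including the BVKSP for all $k$ and $q$.

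*Proof:* Go through $\Lambda_n$ one partition at a time. A partition $\lambda$ has $d\le\sqrt{2n}$ distinct parts. Set to zero all variables $y_i$ such that $i$ is not a part of $\lambda$. This turns $\Phi_G$ into a polynomial in $d$ variables, of degree at most $D=n(n+1)$ in each.

By Lagrange interpolation, the coefficient of $y^\lambda$ is an explicit rational linear combination of the values on the grid $\{0,\dots,D\}^d$. The denominators divide $(D!)^d$, so the sum can be accumulated in polynomial space. The grid has $2^{O(\sqrt n\log n)}$ points. This factor and $|\Lambda_n|$ are absorbed by the exponential saving of Proposition 3.

The same interpolation tests whether $y^\lambda$ occurs in the power $B_h^{\,k}$ of (12). Indeed, this power has degree at most $D$ in each variable. Also, $B_h$ can be evaluated in polynomial time from the coefficients of $z^0,\dots,z^n$ in $\prod_i(1-y_iz^i)^{-1}$. We can therefore find an optimal type $\lambda$ for each problem of Corollary 1.

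To find a set of that type, scan the vertices and discard a vertex whenever the remaining graph still has a set of type $\lambda$. Every surviving vertex belongs to every such set in the final graph, so the survivors form one. For the BVKSP, fix a value $h$ that passes the test. Then build the shores one at a time, trying all sub-multisets of the unassigned parts and testing the remainder in the same way. ∎

## V. Conclusion

We have shown that the BVKSP can be solved in time $O(1.758^n)$ whatever the number of shores, and that it has an exact linear formulation of that size. The bound improves to $\varphi^{\,n+o(n)}$ when $n/k+q=o(n)$. Since the method determines all attainable lists of component sizes, it applies equally to vertex $k$-cuts, integrity, toughness and critical nodes.

Exponential growth cannot be expected to disappear. A solution with $k$ nonempty shores and $q=0$ exists exactly when $G$ has an independent set of size $k$, so time $2^{o(n)}$ would contradict the Exponential Time Hypothesis [19]. Theorem 1(i) also covers the stable set polytope, whose linear formulations can require size $2^{\Omega(n/\log n)}$ [20].

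We do not claim that our bases are optimal, and the algorithms have not been implemented. In particular, the constant $\varepsilon$ of Theorem 4 is far too small to matter in practice. It remains open whether the golden ratio can be reached when several components have linear size, and whether a substantially smaller base than 2 is possible in polynomial space.
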